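# Signs instead of Shortcuts: Optimal Signal Propagation through Causal Attention at Zero-Query Initialisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers without skip connections are often protected from rank collapse by keeping each attention matrix close to the identity. Signal Preserving Attention does this with zero queries, designed biases and a positive location-dependent rescaling. *How much must a token attend to itself, and what is possible without designed biases?* We answer both questions for causal attention with zero queries. If the Jacobian has condition number at most $K$ at every depth, then the geometric mean of the diagonal attention weights is at least $1/K$, whatever the token-wise layers. Allowing signs in the rescaling attains $1/K$ in the limit of long sequences and large depth. For $L$ blocks of uniform or ALiBi attention on $T$ tokens, we then find the exact infimum of the Jacobian condition number, over all value and output weights and all token-wise layers placed after attention. For uniform attention with $L$ dividing $T$, it is $\cot(\pi L/4T)$. Hadamard signs attain this value when $L$ is also a power of two, and keep the condition number below $4T$ at every depth. Our results concern initialisation, and we report no training experiments.

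## 1 Introduction

Softmax attention averages tokens, and repeated averaging makes them indistinguishable. Dong et al. (2021) established this *rank collapse* for networks without skip connections, and Wu et al. (2024) extended the analysis to masks and normalisation. He et al. (2023) showed that deep skipless transformers can nevertheless be trained. Their Signal Preserving Attention (SPA) sets the queries to zero, then chooses biases and rescalings so that the kernel matrix moves slowly along a prescribed path.

This slowness has a cost. The layers share a fixed amount of mixing, so a typical attention matrix approaches the identity as the network deepens. Later methods also use a dominant diagonal (Noci et al., 2023; He & Hofmann, 2024; Ji et al., 2025). In a model of causal residual attention, Herasimchyk et al. (2026) show that collapse is decided by whether the total mixing is finite.

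Other proposals alter the softmax output by centring it (Nait Saada et al., 2024) or allowing negative weights (Lv et al., 2024). Zhang & Martens (2026) preserve the kernel spectrum with orthogonal attention matrices, but a causal orthogonal matrix is diagonal. For uniform causal attention, Wu et al. (2024) use normalisation to avoid collapse on a set of inputs of positive measure. Súkeník et al. (2026) avoid it using skip connections, normalisation and weights chosen for the input. We know of no earlier result that determines the best conditioning of a deep causal network.

We determine it in two settings, both with zero queries.

1. **Designed biases.** A bound $K$ on the Jacobian condition numbers forces the geometric mean of the diagonal attention weights to be at least $1/K$ (Theorem 1). A signed version of SPA approaches $1/K$ for long sequences and large depth (Theorem 2). In SPA itself, this mean tends to 1 with depth.
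2. **Uniform or ALiBi attention.** We find the infimum of the condition number for every depth and sequence length, over all weights and token-wise layers (Theorem 3). An exact isometry needs at least $T$ blocks. Explicit signs attain the infimum when the heads share a slope and the depth is a power of two dividing $T$ (Theorem 4).

The constructions in Theorems 2 and 4 retain the softmax and the causal mask. They work at every width and for arbitrary orthogonal value and output weights. Theorem 5 replaces the signs by positive rescalings, using two heads and specially chosen weights, with a weaker bound.

## 2 Problem setting

**Transformer models.** We index locations by $i=0,\dots,T-1$. A *network* maps $X_0\in\mathbb R^{T\times d}$ through $L$ blocks

$$X_l=\Phi_l\Big(\mathrm{Concat}\big(P_{l,1}X_{l-1}W^V_{l,1},\dots,P_{l,h}X_{l-1}W^V_{l,h}\big)W^O_l\Big).\tag{1}$$

Each of the $h$ heads has width $d/h$. The *token-wise map* $\Phi_l$ applies a differentiable function $\mathbb R^d\to\mathbb R^d$ to each row, and this function may depend on the location. It can contain MLPs, normalisation layers and rescalings. Note that $X_0$ is the input to the first attention layer.

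**Self-attention.** Queries are zero throughout, as in SPA at initialisation. Each *pattern* $P_{l,a}$ is then the masked softmax of a fixed bias matrix, whose off-diagonal entries may be $-\infty$. Thus a pattern is a lower triangular stochastic matrix with positive diagonal. The *self-weight* $\varepsilon$ of a network is the geometric mean of $(P_{l,a})_{ii}$ over blocks, heads and locations.

The ALiBi pattern of slope $\gamma\ge0$ has bias $-\gamma(i-j)$ (Press et al., 2022). Slope 0 gives uniform causal attention. We write

$$q=e^{-\gamma},\qquad S_{ij}=\mathbf 1\{i=j+1\},\qquad E=(I-qS)^{-1}.$$

The ALiBi pattern is $E$ with its rows normalised to sum to 1. We write $\Lambda=\operatorname{diag}(1,-1,1,\dots)$, of whichever size is needed.

**Signal propagation.** Let $J_l=\partial X_l/\partial X_0$, evaluated at any input. Let $\kappa$ denote the ratio of the largest to the smallest singular value, with $\kappa=\infty$ for singular matrices.

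In a *rescaling network*, the heads of block $l$ share one pattern $P_l$, the concatenated value weights and the output weights are orthogonal, and $\Phi_l(X)=D_lX$ for an invertible diagonal matrix $D_l$. Put $A_l=D_lP_l$ and $\Pi_l=A_l\cdots A_1$. The kernel matrices $\Sigma_l=X_lX_l^\top$ and the Jacobians satisfy

$$\Sigma_l=\Pi_l\Sigma_0\Pi_l^\top,\qquad \kappa(J_l)=\kappa(\Pi_l).$$

In particular, $\kappa(\Sigma_l)=\kappa(J_l)^2$ when $\Sigma_0=I$. The attention-only networks of He et al. (2023) are rescaling networks with positive $D_l$. As they observe, any non-negative lower triangular matrix with positive diagonal can be written as $DP$.

## 3 Constructing optimally conditioned transformers without shortcuts

This section describes the results. Appendix A gives full statements and proofs.

### 3.1 How much self-weight is needed

Suppose that $\kappa(J_l)\le K$ for all $l\le L$. Theorem 1 gives

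$$\varepsilon\ge e^{-K(K-1)/L}\ \text{ for rescaling networks with positive }D_l,\qquad \varepsilon\ge\frac1K\ \text{ for all networks.}$$

By the first bound, no other choice of kernel family can remove the dominant diagonal from deep SPA while keeping $K$ fixed. The second bound does not involve the depth, and we show next that it is sharp.

### 3.2 Alternating Signal Preserving Attention

Exponential SPA (E-SPA) uses the whole network to move the kernel from $I$ to $(q^{|i-j|})$. Negating every second token changes this kernel to $((-q)^{|i-j|})$ without changing its spectrum. One strongly mixing layer changes it back, namely

$$F=(I+qS)(I-qS)^{-1}=I+2qS+2q^2S^2+\cdots.$$

The pattern of $F$ is ALiBi with an extra bias of $-\log2$ on the diagonal. Let $C$ be the Cholesky factor of $(q^{|i-j|})$. We define *Alternating SPA* (A-SPA) by

$$A_1=\Lambda C,\qquad A_l=\Lambda F\quad(l\ge2).\tag{2}$$

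If $\Sigma_0=I$, every block produces exactly the exponential kernel before its sign flip. At every depth the condition number is at most $K=\coth(\gamma/2)$, while the diagonal weights of $F$'s pattern decrease to $1/K$ along the sequence (Theorem 2).

Also $(\Lambda F)^2=I$. The token mixing from any intermediate block to the output is therefore $I$ or $\Lambda F$, and has condition number at most $K^2$.

### 3.3 Removing the designed biases

We now prescribe the pattern to be uniform or ALiBi and optimise everything else in (1). Theorem 3 gives the infimum $\kappa_*(T,L,\gamma)$ of $\kappa(J_L)$ for all $T$, $L$ and $\gamma$. Two cases are

$$\kappa_*(T,L,0)=\cot\frac{\pi L}{4T}\quad(L\mid T),\qquad \lim_{T\to\infty}\kappa_*(T,L,\gamma)=\coth\frac{L\gamma}{2}\quad(\gamma>0).$$

So the best possible conditioning *improves* with depth. The lower bound uses the fact that $J_L^{-1}$ is banded. Grouping tokens into runs of length $L$ then reduces the whole network to one rescaled layer on $\lceil T/L\rceil$ tokens.

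For an explicit construction, let $b(l)$ be the set of positions of the ones in the binary expansion of $l$. Put

$$\Lambda_k=\operatorname{diag}\big((-1)^{\lfloor i/2^k\rfloor}\big)_i,\qquad \Xi_l=\prod_{k\in b(l)}\Lambda_k.$$

The diagonal of $\Xi_l$ is read from row $l$ of a Sylvester–Hadamard matrix. Given a pattern $P$, we define *Hadamard SPA* (H-SPA) by

$$A_l=\Xi_l\,\Xi_{l-1}\operatorname{diag}(P)^{-1}P.\tag{3}$$

For ALiBi, the product without signs would be $(I-qS)^{-l}$. With signs it is

$$\Pi_l=p_l(qS)^{-1}\,\Xi_l,\qquad p_l(z)=\prod_{k\in b(l)}(1+z^{2^k}).\tag{4}$$

Here $p_l$ is $(1+z)^l$ with its coefficients reduced modulo 2. Removing the large binomial coefficients gives $\kappa(J_l)\le\min\{4T,\coth(\gamma/2)\}$ at every depth (Theorem 4).

Recursive sign cancellation is an old idea. It underlies Graeffe's root-squaring method, cyclic reduction (Hockney, 1965) and concatenated dynamical decoupling (Khodjasteh & Lidar, 2005). Our contribution is its use for attention, the bound at every intermediate depth, and the matching lower bound.

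### 3.4 MLP blocks and positive rescalings

**MLP blocks.** Theorem 1(a) and the lower bound in Theorem 3 allow arbitrary MLPs. Our constructions remain exact if each block contains an MLP initialised as the identity. This is possible for ReLU and GeLU at hidden width $2d$, since both satisfy $\sigma(x)-\sigma(-x)=x$. It is the "looks linear" initialisation of Balduzzi et al. (2017). We do not analyse our constructions with MLPs that are nonlinear at initialisation.

**Positive rescalings.** The first bound in Section 3.1 assumes that the heads share their rescaling. If two heads may have different positive rescalings, five blocks can produce a sign. This gives networks whose attention matrices are all non-negative and causal, whose self-weight is arbitrarily small on long sequences, and whose condition numbers are bounded independently of $T$ and $L$ (Theorem 5).

## 4 Worked examples

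We evaluate our formulas at settings used by He et al. (2023).

**Self-weight at equal conditioning.** Take $L=36$, $\gamma=0.005$ and $T\to\infty$. All three schemes below have $\kappa(J_l)\le\coth(\gamma/2)\approx400$. For E-SPA, Theorem 3 of He et al. gives block $l$ the limiting diagonal weight $(1-e^{-\gamma_l})/(1-e^{-\gamma_{l-1}})$, where $\gamma_0=\infty$ and $\gamma_L=\gamma$. These weights telescope to $\varepsilon=(1-e^{-\gamma})^{1/L}$.

| Scheme | Diagonal attention weight |
|---|---|
| E-SPA | 0.863 (geometric mean) |
| H-SPA with ALiBi | 0.0050 (every block) |
| A-SPA | 0.0025 (every block after the first) |
| Lower bound for any network | 0.0025 (geometric mean) |

**Uniform attention.** Take $T=2048$ and $L=32$. Without rescaling, $\Pi_L$ has eigenvalues $1$ and $T^{-L}$, so $\kappa(J_L)\ge2^{352}$. H-SPA, with the final rescaling in Theorem 4(c), gives $\cot(\pi/256)\approx81.5$. No value weights, output weights or token-wise maps give less.

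## 5 Conclusion

For causal attention with zero queries, good conditioning at large depth does not need a dominant diagonal. Signs in the rescaling let successive layers cancel each other's mixing. They asymptotically achieve the best trade-off between self-weight and conditioning, and signed rescalings approach the exact optimum for uniform and ALiBi attention. Whether the cancellations survive training, and whether they speed it up, remains open.

## A Theoretical results

All networks have the form (1), with causal attention and zero queries.

**Theorem 1 (Bounds on self-weight).**

(a) Every network satisfies $\big(\prod_{l=1}^L\kappa(J_l)\big)^{1/L}\ge1/\varepsilon$ at every input.

(b) If a rescaling network has positive $D_l$ and $\kappa(J_l)\le K$ for all $l\le L$, then $\varepsilon\ge e^{-K(K-1)/L}$.

**Theorem 2 (Optimality of A-SPA).** Let $\gamma>0$ and $K=\coth(\gamma/2)$. The rescaling network (2) satisfies $\Pi_l=\Lambda C\Lambda^{l-1}$ and $\kappa(J_l)\le K$ for all $l\ge1$ and all $T$. Its self-weight tends to $1/K$ as $L,T\to\infty$.

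For the next theorem, put $n=\lceil T/L\rceil$ and $r=T-(n-1)L$. Split the locations into consecutive intervals $I_1,\dots,I_n$, where $I_1$ has length $r$ and the others have length $L$. Let $m_k=\sum_{i\in I_k}e^{2\gamma i}$. Let $R$ be the $n\times n$ matrix whose last row is $e_n$ and whose row $k<n$ is the unit vector in the direction

$$e_k/\sqrt{m_k}-e_{k+1}/\sqrt{m_{k+1}}.$$

Define $\kappa_*(T,L,\gamma)=\kappa(R)$.

**Theorem 3 (Exact optimum for uniform and ALiBi attention).** Suppose that head $a$ uses the ALiBi pattern of slope $\gamma_a\ge0$ in every block. Then

$$\inf\kappa(J_L)=\max_a\kappa_*(T,L,\gamma_a),$$

where the infimum is over inputs, value and output weights, and token-wise maps. Moreover:

(a) $\kappa_*(T,L,\gamma)=1$ if and only if $L\ge T$.

(b) If $L<T$, then $\kappa_*(T,L,0)=\cot(\theta/2)$, where $\theta$ is the unique solution in $\big(0,\frac{\pi}{2(n-1)}\big)$ of $\tan\theta\,\tan((n-1)\theta)=L/r$. If also $L\mid T$, this value is $\cot(\pi L/4T)$.

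(c) If $\gamma>0$, then $\kappa_*(T,L,\gamma)\to\coth(L\gamma/2)$ as $T\to\infty$.

**Theorem 4 (H-SPA).** Consider the rescaling network (3).

(a) For any pattern $P$, we have $\Pi_l=I$ whenever $2^{\lceil\log_2T\rceil}$ divides $l$.

(b) Let $P$ be ALiBi of slope $\gamma\ge0$, and let $2^v$ be the largest power of two dividing $l\ge1$. Then (4) holds, $|\Pi_l|\le E$ entrywise, and, with $\coth0=\infty$,

$$\kappa(J_l)\le\min\big\{\coth(2^v\gamma/2),\ \max(1,4T/2^v)\big\}.$$

(c) In the setting of (b), let $L$ be a power of two dividing $T$. Multiplying the first $T-L$ output rows by $\sqrt{1+q^{2L}}$ gives $\kappa(J_L)=\kappa_*(T,L,\gamma)$.

**Theorem 5 (Two heads without signs).** Let $d$ be even, $\gamma>0$ and $K=\coth(\gamma/2)$. For every $T$ there is a 20-periodic attention-only network with two heads, orthogonal value and output weights, and a positive location-dependent rescaling of each head, such that:

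- every pattern has diagonal entries $(1+2\sum_{j=1}^{\lfloor i/2\rfloor}q^j)^{-1}$, which tend to $1/K$ as $i\to\infty$;
- $J_{20}=I$, and $\kappa(J_l)\le cK^{20}$ for all $l$, where $c$ is an absolute constant.

The proof of Theorem 3 is the longest and comes last. Matrix norms are spectral unless marked otherwise.

### A.1 Proof of Theorem 1

(a) We may assume that every $J_l$ is invertible. The Jacobian of block $l$ has the form

$$M_l=G_l\,\mathcal P_l\,(I_T\otimes V_l).\tag{5}$$

Here $V_l=(W^V_l)^\top$, the matrix $\mathcal P_l$ applies $P_{l,a}$ to the coordinates of head $a$, and $G_l$ is block diagonal with $d\times d$ blocks $G_{l,i}$.

Let $\varepsilon_l$ be the geometric mean of the diagonal weights in block $l$, so that $\det\mathcal P_l=\varepsilon_l^{Td}$. The matrix $\mathcal P_l$ fixes constant sequences. Average $\|M_lx\|^2$ over the $d$ unit vectors $x=T^{-1/2}\mathbf 1\otimes e_j$, and apply the AM–GM inequality to the squared singular values of the matrices $G_{l,i}V_l$. This gives

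$$\|M_l\|^2\ge\frac1{Td}\sum_i\|G_{l,i}V_l\|_F^2\ge\prod_i|\det(G_{l,i}V_l)|^{2/(Td)}=\frac{|\det M_l|^{2/(Td)}}{\varepsilon_l^2}.$$

Scale each $M_l$ so that $|\det M_l|=1$, which changes no condition number. Since $M_l=J_lJ_{l-1}^{-1}$, we obtain

$$\frac{\sigma_{\max}(J_l)}{\sigma_{\min}(J_{l-1})}\ge\|M_l\|\ge\frac1{\varepsilon_l}.$$

Multiply over $l$ and use $\sigma_{\min}(J_L)\le1=\sigma_{\min}(J_0)$.

(b) Each $\Pi_l$ is non-negative and triangular. Its diagonal entries are eigenvalues, so they lie between its extreme singular values. Put $\rho_l(i)=(\Pi_l\mathbf 1)_i/(\Pi_l)_{ii}$. Then

$$\rho_l(i)-\rho_{l-1}(i)=\sum_{j<i}\frac{(P_l)_{ij}}{(P_l)_{ii}}\frac{(\Pi_{l-1}\mathbf 1)_j}{(\Pi_{l-1})_{ii}}\ge\frac1K\Big(\frac1{(P_l)_{ii}}-1\Big)\ge\frac1K\log\frac1{(P_l)_{ii}}.$$

Summing over $l$ and averaging over $i$ gives

$$1+\frac LK\log\frac1\varepsilon\le\frac1T\sum_i\rho_L(i)\le\frac{\mathbf 1^\top\Pi_L\mathbf 1}{T\,\sigma_{\min}(\Pi_L)}\le K.\qquad\square$$

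### A.2 Proof of Theorem 2

By Lemma 1 of He et al. (2023), $C=E\Delta$, where $\Delta=\operatorname{diag}(1,\sqrt{1-q^2},\dots,\sqrt{1-q^2})$. Since $\Lambda S\Lambda=-S$, we have $\Lambda E=(I+qS)^{-1}\Lambda$. Hence

$$F\Lambda C=E\Lambda\Delta=C\Lambda,$$

and induction gives $\Pi_l=\Lambda C\Lambda^{l-1}$.

The matrix $CC^\top$ is Toeplitz with symbol $(1-q^2)/(1-2q\cos\omega+q^2)$. This symbol takes values in $[1/K,K]$, so the eigenvalues lie there too. Thus $\kappa(\Pi_l)=\kappa(C)\le K$.

For $l\ge2$, the diagonal weight at location $i$ is $(1+2\sum_{j=1}^iq^j)^{-1}$, which tends to $(1-q)/(1+q)=1/K$. In block 1, the diagonal weights lie between $(1-q)\sqrt{1-q^2}$ and 1. Taking geometric means proves the last claim. $\square$

### A.3 Proof of Theorem 4

(a) Put $U=\operatorname{diag}(P)^{-1}P$ and

$$\Psi_l=(\Xi_{l-1}U\Xi_{l-1})\cdots(\Xi_0U\Xi_0),$$

so that $\Pi_l=\Xi_l\Psi_l$. For $j<2^k$ we have $\Xi_{2^k+j}=\Lambda_k\Xi_j$. Therefore $\Psi_{2^{k+1}}=(\Lambda_k\Psi_{2^k}\Lambda_k)\Psi_{2^k}$.

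Partition the locations into consecutive runs of length $2^k$, the last possibly shorter. We claim that the corresponding diagonal blocks of $\Psi_{2^k}$ are identities. This holds for $k=0$. If it holds for $k$, then by triangularity each diagonal block of $\Psi_{2^{k+1}}$ has the form

$$\begin{pmatrix}I&0\\-Y&I\end{pmatrix}\begin{pmatrix}I&0\\Y&I\end{pmatrix}=I.$$

For $t=\lceil\log_2T\rceil$ we get $\Psi_{2^t}=I$. Also $\Lambda_k=I$ for $k\ge t$. Hence $\Xi_{2^t}=I$ and the sequence $(A_l)$ is $2^t$-periodic.

(b) Put $Z=qS$, so that $U=(I-Z)^{-1}$. Equation (4) is trivial for $l=0$. For $l\ge1$, let $g(z)=\prod_{k\in b(l),\,k>v}(1+z^{2^k})$. The binary expansions of $l-1$ and $l$ give

$$(1-z)\,p_{l-1}(z)=(1-z^{2^v})\,g(z),\qquad p_l(z)=(1+z^{2^v})\,g(z).$$

Conjugation by $\Lambda_j$ negates $Z^{2^j}$ and fixes $Z^{2^k}$ for $k>j$. So conjugation by $\Xi_l\Xi_{l-1}=\Lambda_0\cdots\Lambda_v$ sends $(I-Z)p_{l-1}(Z)$ to $p_l(Z)$. By induction,

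$$\Pi_l=\Xi_l\Xi_{l-1}\big[(I-Z)p_{l-1}(Z)\big]^{-1}\Xi_{l-1}=p_l(Z)^{-1}\Xi_l.$$

Euler's identity $\prod_{k\ge0}(1+z^{2^k})=(1-z)^{-1}$ gives, as formal power series,

$$\frac1{p_l(z)}=(1-z)\prod_{k\notin b(l)}(1+z^{2^k})=(1-z^{2^v})\prod_{k\ge v,\ k\notin b(l)}(1+z^{2^k}).$$

The product over all $k\notin b(l)$ has coefficients in $\{0,1\}$. Thus $1/p_l$ has coefficients in $\{0,\pm1\}$, which proves $|\Pi_l|\le E$.

Each factor $1+z^{2^k}$ with $k\ge v$ occurs in exactly one of $p_l$ and the last expression above. Consequently

$$\kappa(\Pi_l)\le\big(1+\|Z^{2^v}\|\big)\prod_{k\ge v}\big(1+\|Z^{2^k}\|\big).$$

For $q<1$ this is at most $(1+q^{2^v})/(1-q^{2^v})=\coth(2^v\gamma/2)$. For any $q\le1$, we have $Z^{2^k}=0$ when $k\ge t$. So the bound equals 1 if $v\ge t$, and is at most $2^{t-v+1}<4T/2^v$ otherwise.

(c) Let $D$ be the extra rescaling and put $s=q^L$. By (4),

$$(D\Pi_L)^{-\top}=D^{-1}(I+sS^L)^\top\,\Xi_L.$$

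Drop the orthogonal factor $\Xi_L$. Row $i$ of the remaining matrix is $(e_i+se_{i+L})/\sqrt{1+s^2}$ for $i<T-L$, and $e_i$ otherwise.

Since $L\mid T$, we have $m_{k+1}=m_k/s^2$, so row $k<n$ of $R$ is $(e_k-se_{k+1})/\sqrt{1+s^2}$. Grouping the locations by residue modulo $L$ therefore gives a direct sum of $L$ copies of $\Lambda R\Lambda$. $\square$

### A.4 Proof of Theorem 5

It suffices to treat $d=2$, since the weights can be tensored with $I_{d/2}$. We may also take $T$ even. Indeed, by causality, deleting the last location replaces each Jacobian and its inverse by their leading principal submatrices.

Identify $\mathbb R^T$ with $\mathbb R^{T/2}\otimes\mathbb R^2$ by pairing consecutive locations, and put

$$Z_1=S\otimes I,\qquad Z_2=S\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Theta_1=\Lambda\otimes\Lambda,\qquad\Theta_2=I\otimes\Lambda.$$

The sign matrix $\Theta_k$ anticommutes with $Z_k$, and all other pairs among these four matrices commute.

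Let $F_k=(I+qZ_k)(I-qZ_k)^{-1}$. It is non-negative and lower triangular, and its pattern has the stated diagonal. Also $\|F_k^{\pm1}\|\le K$ and $\Theta_kF_k\Theta_k=F_k^{-1}$.

Ballantine (1968) proved that every real square matrix with positive determinant is a product of five real symmetric positive definite matrices. Write $-I_2=Y_1\cdots Y_5$ in this way. With $\Theta^\pm=(I\pm\Theta_1)/2$, let block $j\le5$ be

$$X\mapsto\Theta^+F_2X+\Theta^-F_2XY_j.$$

This block has the required form. If $Y_j=O\operatorname{diag}(\lambda_1,\lambda_2)O^\top$ with $O$ orthogonal, take $W^V=O$ and $W^O=O^\top$. Then give head $a$ the non-negative matrix $(\Theta^++\lambda_a\Theta^-)F_2$.

The projections $\Theta^\pm$ commute with $F_2$, so these five blocks compose to $X\mapsto\Theta_1F_2^5X$. Build five more blocks in the same way from $\Theta_2$ and $F_1$. The ten blocks together multiply $X$ by

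$$\Theta_2F_1^5\,\Theta_1F_2^5=(F_1^5\Theta_1)(\Theta_2F_2^5).$$

This is a product of two commuting involutions, so repeating the ten blocks gives $J_{20}=I$.

Each block Jacobian has condition number at most an absolute constant times $K^2$. Every $J_l$ is a product of at most ten block Jacobians, or the inverse of such a product. This proves the bound. $\square$

### A.5 Proof of Theorem 3

#### A.5.1 Preliminaries

Fix a slope $\gamma$ and let $u=(q^{-i})_i$. The vector $(I-qS)^\top u$ vanishes except at the last location. Let $u_k$ be the restriction of $u$ to $I_k$, extended by zero when needed. Then $\|u_k\|^2=m_k$, and we put $\hat u_k=u_k/\sqrt{m_k}$.

Set $1/m_{n+1}=0$ and $t_k=1/m_k+1/m_{k+1}$. Then $RR^\top=I-N$, where $N$ is symmetric and tridiagonal, with zero diagonal and

$$N_{k,k+1}=\frac{1}{m_{k+1}\sqrt{t_kt_{k+1}}}.$$

Let $\mu$ be the largest eigenvalue of $N$. Since $\Lambda N\Lambda=-N$, the smallest is $-\mu$. Hence

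$$\kappa_*^2=\frac{1+\mu}{1-\mu},\tag{6}$$

and $\mu<1$ because $R$ is invertible.

Call a lower triangular $T\times T$ matrix $B$ *$p$-banded* if $B_{ij}=0$ for $i>j+p$. Call it *$p$-admissible* if, in addition, $(B^\top u)_j=0$ for all $j<T-p$.

#### A.5.2 Lemmas

The first lemma is a case of a theorem of Forsythe & Straus (1955).

**Lemma 1.** For every invertible diagonal matrix $\Delta$, we have $\kappa(\Delta R)\ge\kappa(R)$.

**Lemma 2.** For $p\ge1$, every $p$-admissible matrix is a limit of products $(I-qS)D_1\cdots(I-qS)D_p$ with invertible diagonal matrices $D_j$.

**Lemma 3.** There is an invertible $L$-admissible matrix $B$ with $\kappa(B)\le\kappa_*(T,L,\gamma)$.

#### A.5.3 Main proof

**Lower bound.** Assume that $J_L$ is invertible, and fix a head with slope $\gamma$. In (5), absorb the softmax denominators into $G_l$. Then $\mathcal P_l^{-\top}$ acts on head $a$ by $(I-e^{-\gamma_a}S)^\top$. So each $M_l^{-\top}$ sends a vector supported at location $i$ to one supported on $\{i-1,i\}$.

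Choose a unit vector $\xi$ such that $V_1^{-\top}\xi$ lies in the coordinates of the fixed head. Then $M_1^{-\top}(u\otimes\xi)$ is supported at the last location. Since $J_L^{-\top}=M_L^{-\top}\cdots M_1^{-\top}$, the vector $J_L^{-\top}(u\otimes\xi)$ is supported on $I_n$.

By the same support property, we can write

$$J_L^{-\top}(u_k\otimes\xi)=\alpha_k+\beta_k,$$

with $\alpha_k$ supported on $I_k$, $\beta_k$ supported on $I_{k-1}$, and $\beta_1=0$. The sum over $k$ is supported on $I_n$, which forces $\beta_{k+1}=-\alpha_k$ for $k<n$.

For $y\in\mathbb R^n$, let $x=\sum_ky_k\,\hat u_k\otimes\xi$. Then $\|x\|=\|y\|$ and

$$\|J_L^{-\top}x\|^2=\sum_{k<n}\|\alpha_k\|^2\Big(\frac{y_k}{\sqrt{m_k}}-\frac{y_{k+1}}{\sqrt{m_{k+1}}}\Big)^2+\|\alpha_n\|^2\frac{y_n^2}{m_n}=\|\Delta Ry\|^2$$

for a diagonal matrix $\Delta$ independent of $y$. This $\Delta$ is invertible because $J_L^{-\top}$ is injective. Restricting a linear map to a subspace cannot increase its condition number, so Lemma 1 gives

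$$\kappa(J_L)\ge\kappa(\Delta R)\ge\kappa_*(T,L,\gamma).$$

This holds for every head.

**Upper bound.** Fix a slope and take $B$ from Lemma 3. By Lemma 2, $B^{-1}$ is a limit of products $D_L^{-1}E\cdots D_1^{-1}E$. Each such product is the matrix $\Pi_L$ of a rescaling network with the ALiBi pattern. Their condition numbers converge to $\kappa(B)\le\kappa_*$.

For several heads, take $W^V=W^O=I$ and rescale each head separately in this way. Multiply each head's product by a scalar so that its norm is 1. The condition number of the direct sum is then the maximum over the heads.

**Part (a).** By (6), $\kappa_*=1$ exactly when $N=0$, which is when $n=1$.

**Part (b).** Here $m_1=r$ and $m_2=\dots=m_n=L$. A vector $(\sqrt{t_k}\,z_k)_k$ is an eigenvector of $N$ with eigenvalue $\lambda$ exactly when

$$\frac{z_{k-1}}{m_k}+\frac{z_{k+1}}{m_{k+1}}=\lambda t_kz_k\qquad(1\le k\le n),$$

with $z_0=z_{n+1}=0$. Take $\lambda=\cos\theta$ and $z_k=\cos((n-k)\theta)$ for $1\le k\le n$. The equations for $k\ge2$ hold identically. The equation for $k=1$ reads

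$$\frac{\cos((n-2)\theta)}L=\Big(\frac1r+\frac1L\Big)\cos\theta\,\cos((n-1)\theta),$$

which rearranges to $\tan\theta\,\tan((n-1)\theta)=L/r$.

The left side of this last equation increases from 0 to $\infty$ on the stated interval, so there is a unique solution there. Its eigenvector is positive, so $\mu=\cos\theta$ by the Perron–Frobenius theorem. Equation (6) gives $\kappa_*=\cot(\theta/2)$. When $r=L$, the solution is $\theta=\pi/(2n)$.

**Part (c).** Put $s=q^L$. The matrix $I-sS^L$ is $L$-admissible. Lemma 2 and the lower bound therefore give

$$\kappa_*\le\kappa(I-sS^L)\le\frac{1+s}{1-s}=\coth\frac{L\gamma}2.$$

Conversely, $N_{k,k+1}=s/(1+s^2)$ for $2\le k\le n-2$. The Rayleigh quotient of the all-ones vector gives $\liminf\mu\ge2s/(1+s^2)$ as $T\to\infty$. By (6), $\liminf\kappa_*\ge(1+s)/(1-s)$. $\square$

#### A.5.4 Proof of Lemma 1

Let $y$ be a unit eigenvector of $N$ with eigenvalue $\mu$. The vectors $\Delta^{-1}y$ and $\Delta^{-1}\Lambda y$ have equal norms. Their images under $(\Delta R)^\top$ have squared norms $1-\mu$ and $1+\mu$. The claim follows from (6). $\square$

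#### A.5.5 Proof of Lemma 2

We use induction on $p$. Let $B$ be $p$-admissible and put $B'=EB$, so that $B=(I-qS)B'$. If $j+p\le i\le T-1$, then

$$B'_{ij}=\sum_{k=j}^iq^{i-k}B_{kj}=q^i(B^\top u)_j=0.$$

So $B'$ is $(p-1)$-banded. If $p=1$, it is diagonal and we are done.

Let $p\ge2$. On the space of $(p-1)$-banded matrices, the entries of the last row of the inverse are rational functions. None vanishes identically, as the example $I-S$ shows. Hence $B'$ is a limit of invertible $(p-1)$-banded matrices $B''$ for which the last row $w^\top$ of $(B'')^{-1}$ has no zero entry.

For such a matrix, put $D_1=\operatorname{diag}(q^{-i}/w_i)$. Then

$$u^\top D_1^{-1}B''=w^\top B''=e_{T-1}^\top.$$

Thus $D_1^{-1}B''$ is $(p-1)$-admissible, and the induction hypothesis applies to it. It follows that $(I-qS)B''$ is a limit of the required products, and therefore so is $B$. $\square$

#### A.5.6 Proof of Lemma 3

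We construct a banded positive definite matrix $H$ and take $B$ to be its Cholesky factor.

For $k<n$, define a random pair $(i,j)\in I_k\times I_{k+1}$ as follows. Draw $j$ with probability $\hat u_{k+1}(j)^2$. If $j-L\in I_k$, put $i=j-L$. Otherwise $k=1$ and $j<L$, and we draw $i$ independently with probability $\hat u_k(i)^2$.

In both cases $j-i\le L$. Since $I_k+L\subseteq I_{k+1}$ and $u$ is geometric, the conditional law of $i$ in each case is $\hat u_k(i)^2$. Define

$$(Q_k)_{ij}=\frac{\Pr(i,j)}{\hat u_k(i)\,\hat u_{k+1}(j)}.$$

The two marginal laws give $Q_k\hat u_{k+1}=\hat u_k$ and $Q_k^\top\hat u_k=\hat u_{k+1}$. By the Cauchy–Schwarz inequality,

$$|x^\top Q_ky|=\Big|\mathbb E\Big[\frac{x_i}{\hat u_k(i)}\,\frac{y_j}{\hat u_{k+1}(j)}\Big]\Big|\le\|x\|\,\|y\|.$$

Let $\Gamma=R^\top R$. It is tridiagonal, its entries $\Gamma_{k,k+1}$ are negative, and its spectrum lies in $[1-\mu,1+\mu]$. Define the symmetric block tridiagonal matrix $H$ by

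$$H_{kk}=\Gamma_{kk}I,\qquad H_{k,k+1}=\Gamma_{k,k+1}Q_k.$$

Its entries vanish at distance more than $L$ from the diagonal.

For $x\in\mathbb R^T$, let $\tau_k$ be the norm of its restriction to $I_k$, so that $\|\tau\|=\|x\|$. Since $\|Q_k\|\le1$,

$$\tau^\top\Gamma\tau\le x^\top Hx\le(\Lambda\tau)^\top\Gamma(\Lambda\tau).$$

Hence the spectrum of $H$ also lies in $[1-\mu,1+\mu]$.

Let $\eta=(\sqrt{m_k})_k$. Then $R\eta=\sqrt{m_n}\,e_n$ and $R^\top e_n=e_n$, so $\Gamma\eta=\sqrt{m_n}\,e_n$. The restriction of $Hu$ to $I_k$ is $(\Gamma\eta)_k\,\hat u_k$. Therefore $Hu$ is supported on $I_n$.

Finally, let $H=BB^\top$ be the Cholesky factorisation. This factorisation preserves bandwidth, so $B$ is $L$-banded. Since $B^{-1}$ is lower triangular, $B^\top u=B^{-1}Hu$ is supported on $I_n$. Thus $B$ is $L$-admissible, and (6) gives $\kappa(B)^2=\kappa(H)\le\kappa_*^2$. $\square$
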